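# How Far Into the Tail Can One Learn? A Vapnik–Chervonenkis Dimension at Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning on extreme covariates combine a Vapnik–Chervonenkis (VC) bound with a bias term, which is controlled under conditions added to regular variation. We determine what can be learned under regular variation alone. We consider binary classification, covariates whose norm has a continuous distribution, and any Borel-parametrized class of angular classifiers containing one that is asymptotically optimal in the tail. The sample size $n$ tends to infinity for each fixed distribution. We introduce a combinatorial dimension $\mathcal V_\infty$, never larger than the VC dimension. For fixed $k$, the minimax excess risk above the radial quantile of order $1-k/n$ has exact order $\min(1,\sqrt{\mathcal V_\infty/k})$. Beyond the range of the data, and in particular for the limit risk, it equals $0$ if $\mathcal V_\infty=0$ and $1/2$ otherwise. Every class can therefore be learned arbitrarily far into the tail, exactly up to the edge of the data, or along no sequence of extreme levels. For linear classifiers and a known angular measure, the minimax excess risk beyond the data is exactly half the largest angular mass of a subspace of codimension two.

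## 1 Introduction

The purpose of extreme value theory is to make statements about regions that contain few or no observations. In the framework of learning on extreme covariates, surveyed by Clémençon and Sabourin (2025), a predictor is trained on the angles of the $k$ largest inputs. It is judged by its limit risk $R_\infty$, the limit superior of its risk above a growing threshold. The resulting bounds have a deviation term of order $\sqrt{\mathcal V/k}$, where $\mathcal V$ is a VC dimension, and a bias term. The passage to the limit uses regular variation together with further conditions. The regression function must converge to that of the limit distribution, and the predictors or the angular densities must be regular (Section 4.4 of the survey).

These conditions exclude some very simple problems. Let $X_1,X_2,X_3$ be independent Pareto variables and $Y=\operatorname{sign}(X_2-X_3)$. The pair $(X,Y)$ is regularly varying, and a linear classifier of the angle makes no error at any level. Yet the limit distribution has Bayes risk $1/6$. When $X_1$ is extreme, the label is carried by an angular detail that vanishes in the limit. This raises two questions. For which classes can such a weak signal be learned, and how far into the tail?

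**Purpose & contributions.** We answer both questions for binary classification with a Borel-parametrized class $\mathcal H$. Let $\mathcal V_\infty$ be the least integer $v$ such that, on every countable set of angles, $\mathcal H$ is a countable union of classes of VC dimension at most $v$. Call $\mathcal H$ *locally $\sigma$-VC* if, on every countable set, it is a countable union of classes of finite VC dimension.

Consider the regularly varying distributions for which some member of $\mathcal H$ is asymptotically optimal in the tail. Measure the risk on the tail region of probability $p_n\to0$, and put $k=\liminf np_n$. Theorem 3.1 gives the minimax value of the limiting excess risk:

| | $k=0$ (beyond the data) | $0<k<\infty$ | $k=\infty$ |
|---|---|---|---|
| $\mathcal V_\infty=0$ | $0$ | $0$ | $0$ |
| $\mathcal V_\infty\ge1$, locally $\sigma$-VC | $1/2$ | of order $\min(1,\sqrt{\mathcal V_\infty/k})$ | $0$ |
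| not locally $\sigma$-VC | $1/2$ | $1/2$ | $1/2$ |

The first column includes the limit risk $R_\infty$. Finite VC dimension is thus neither necessary nor sufficient for extrapolation. The exact condition is that $\mathcal H$ has countably many restrictions to each countable set. The upper bounds do not use regular variation, so this assumption by itself improves the minimax value by at most a constant factor.

Theorem 3.2 extends the upper bounds to misspecified classes, provided the learner is given an attainable risk level. It also shows that this input cannot be dispensed with for the limit risk. Theorem 4.1 gives the exact cost of extrapolating linear classifiers for every known angular measure. The cost is $0$ when that measure has a density, and $1/2-1/d$ when it is uniform on the $d$ coordinate directions.

**Scope.** The results are asymptotic in $n$. As with the bias term of existing bounds, no rate is given for the remainder. The learning rules establish what is statistically possible. They are not practical algorithms, and their output need not belong to $\mathcal H$. The distributions in the lower bounds are regularly varying but, like the example above, their regression function does not converge to that of the limit. There is therefore no conflict with existing guarantees. Regression and the estimation of margins are not treated.

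**Related work.** Sufficient conditions for learning on extreme covariates are given by Jalalzai et al. (2018), Clémençon et al. (2023, 2025) and Leroux et al. (2026). Engelke et al. (2026) review the subject. Billingsley and Topsøe (1967) characterize the classes over which weak convergence is uniform. This governs the bias of empirical risk minimization, but not the performance of the best rule.

The closest work in method is the theory of universal learning. Bousquet et al. (2021) prove a trichotomy for ordinary learning curves using infinite trees and games. Bousquet et al. (2023) refine it by means of a dimension, and Hanneke and Moran (2026) treat the agnostic case. We borrow pattern avoidance functions and a measurability theorem from the first of these papers. The trees in that theory depend only on restrictions of the class to finite sets, so they cannot describe the present problem. For instance, they do not separate thresholds with rational parameters from thresholds with real parameters, which lie in different rows of the table.

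Countable unions of simple classes also characterize nonuniform learnability (Benedek and Itai, 1994; Lu, 2024). Our conditions are weaker because the decomposition may depend on the countable set. The proofs further use the unfolding of games (Kechris, 1995, Section 21), identification by enumeration (Gold, 1967), and lower bounds for a fixed distribution in the manner of Antos and Lugosi (1998).

**Outline.** Section 2 fixes the setting and recalls the tools. Section 3 introduces the dimension and states the characterization. Section 4 treats linear classifiers, and Section 5 concludes. Proofs are in the appendices.

## 2 Background and Preliminaries

### 2.1 Notations

Let $\mathbb S$ be the unit sphere of a norm on $\mathbb R^d$, $d\ge2$, and let $\theta(x)=x/\|x\|$. A function $h$ on $\mathbb S$ is identified with $h\circ\theta$. For a tuple $\mathbf w=(w_1,\dots,w_m)$ we write $h(\mathbf w)=(h(w_1),\dots,h(w_m))$. A *fair sign* is uniform on $\{-1,1\}$, and $\operatorname{sign}(0)=1$. The space $\mathcal N=\mathbb N^{\mathbb N}$ carries the product topology. A *cylinder* is obtained by fixing finitely many initial coordinates.

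### 2.2 Regular Variation and Risks in the Tail

Let $(X,Y)$ take values in $\mathbb R^d\times\{-1,1\}$. The following assumption is in force throughout.

**Assumption 2.1.** The norm $\|X\|$ has a continuous distribution function $F$ and unbounded support.

The law of $(X,Y)$ is *regularly varying* if $1-F$ is regularly varying with negative index and the law of $(X/t,Y)$ given $\|X\|>t$ converges weakly as $t\to\infty$. This is Assumption 4.2 of Clémençon and Sabourin (2025). The limit law $\Phi$ of the angle is the normalized *angular measure*.

We index thresholds by their tail probability, which we call the *depth*. The variable $U=1-F(\|X\|)$ is uniform. For $0<p\le1$, let $P_p$ be the law of $(X,Y)$ given $U\le p$. A *classifier* is a universally measurable map $g:\mathbb R^d\to[-1,1]$, where values inside the interval represent randomized predictions. Put

$$
L_p(g)=\int\frac{1-y\,g(x)}2\,dP_p(x,y),\qquad L_0(g)=R_\infty(g)=\limsup_{p\to0}L_p(g).
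$$

The Bayes classifier $g^*$ minimizes every $L_p$. A *rule* $(\hat g_n)$ assigns a classifier to $n$ independent copies of $(X,Y)$. It is required to be universally measurable jointly in the sample and the test point.

For $p'\le p$ we have

$$
\|P_p-P_{p'}\|_{TV}=1-p'/p. \tag{2.1}
$$

Among $n$ observations, let $\hat p$ be the $(\kappa+1)$th smallest value of $U$. Given $\hat p$, the $\kappa$ observations of largest norm, taken in their original order, are i.i.d. with law $P_{\hat p}$. We call them the *top $\kappa$ observations*. The variable $\hat p$ has a Beta law with mean $(\kappa+1)/(n+1)$ and variance at most $(\kappa+1)/(n+1)^2$. Hence, if $\kappa=\lfloor np\rfloor\in[1,n-1]$,

$$
\mathbb E\|P_{\hat p}-P_p\|_{TV}\le\mathbb E|\hat p/p-1|\le\frac{\sqrt{\kappa+1}+1}{\kappa}\le\frac3{\sqrt\kappa}. \tag{2.2}
$$

### 2.3 Tools from Learning Theory and Descriptive Set Theory

We use three known results.

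**(T1)** If $A\subset\{0,1\}^q$ is nonempty with VC dimension at most $v$, and the $\epsilon_i$ are independent fair signs, then $\mathbb E\max_{a\in A}q^{-1}\sum_i\epsilon_ia_i\le C\sqrt{v/q}$ for a universal $C$ (Boucheron et al., 2005, Section 3).

**(T2)** The image of a nonempty Polish space under a Borel map into a Polish space is a continuous image of $\mathcal N$ (Kechris, 1995, Section 14).

**(T3)** Consider an infinite game in which, in each round, Player I picks an element of a Polish space and Player II replies with an element of a finite set. Suppose the set of plays won by II is open in the product topology. Then either I has a winning strategy or II has a universally measurable winning strategy. This is the Gale–Stewart theorem, with measurability supplied by Bousquet et al. (2021, Theorem B.1).

## 3 Learnability in the Tails

### 3.1 Framework

**Assumption 3.1.** The class is $\mathcal H=\{h_\vartheta:\vartheta\in\Xi\}$, where $\Xi$ is a nonempty Polish space and $(\vartheta,w)\mapsto h_\vartheta(w)$ is a Borel map from $\Xi\times\mathbb S$ to $\{-1,1\}$.

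A law is *well specified in the tail* if

$$
L_p(h)-L_p(g^*)\xrightarrow[p\to0]{}0\qquad\text{for some }h\in\mathcal H. \tag{3.1}
$$

Let $\mathcal P(\mathcal H)$ be the set of regularly varying laws satisfying (3.1). For a sequence of depths $\mathbf p=(p_n)$ in $[0,1]$ with $p_n\to0$, define

$$
\mathcal E(\mathcal H,\mathbf p)=\inf_{(\hat g_n)}\ \sup_{P\in\mathcal P(\mathcal H)}\ \limsup_{n\to\infty}\ \big\{\mathbb E L_{p_n}(\hat g_n)-L_{p_n}(g^*)\big\}. \tag{3.2}
$$

The rule may use the whole sample, including observations far below the target threshold, and its predictions may depend on the radius. The target region contains $np_n$ observations on average. The choice $p_n=0$ gives the excess limit risk. The classifier $g=0$, which tosses a coin, shows that $\mathcal E\le1/2$.

### 3.2 The VC Dimension at Infinity

**Definition 3.1.** The *VC dimension at infinity* $\mathcal V_\infty(\mathcal H)$ is the least integer $v\ge0$ with the following property. For every countable $D\subset\mathbb S$, one can write $\mathcal H=\bigcup_{r\ge1}\mathcal H_r$ so that the restriction of each $\mathcal H_r$ to $D$ has VC dimension at most $v$. If there is no such integer, $\mathcal V_\infty(\mathcal H)=\infty$. The class is *locally $\sigma$-VC* if the same property holds with "at most $v$" replaced by "finite".

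The dimension $\mathcal V_\infty$ is at most the VC dimension. Its value on a countable union of classes is the supremum of its values on those classes. It is zero exactly when $\mathcal H$ has countably many restrictions to each countable set.

**Example 3.1 (Dimension zero).** Countable classes have $\mathcal V_\infty=0$. So does the class of zero sets of polynomials. Indeed, let $Z$ be the zero set of a polynomial of degree $r$. Then $Z\cap D$ is the set of common zeros in $D$ of all polynomials of degree at most $r$ that vanish on $Z\cap D$. This vector space of polynomials is determined by finitely many points of $D$.

An example from Bousquet et al. (2021) shows that the decomposition must be allowed to depend on $D$. Identify $\mathbb S$, by a Borel isomorphism, with the finite subsets of $\mathbb R$, and let $h_\vartheta(w)=1$ if and only if $\vartheta\in w$. This uncountable class has $\mathcal V_\infty=0$, although each of its infinite subclasses has infinite VC dimension.

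**Example 3.2 (Linear classifiers).** The class $\mathcal H_{\rm lin}$ of the maps $h_\beta=\operatorname{sign}\langle\beta,\cdot\rangle$, $\beta\ne0$, has $\mathcal V_\infty=d-1$.

For the upper bound, rescale $\beta$ so that one coordinate equals $\pm1$. This gives $2d$ affine families, each of VC dimension at most $d-1$ (Dudley, 1999, Theorem 4.2.1).

For the lower bound, take $D$ dense. By Baire's theorem, in any countable decomposition the parameters of some $\mathcal H_r$ are dense in a ball around some $\beta_0\neq0$. Vectors of this ball give all $2^{d-1}$ sign patterns, with strict inequalities, to a basis of $\beta_0^\perp$ chosen in $\mathbb S$. The inequalities persist when the basis is moved slightly into $D$ and the vectors into the parameter set of $\mathcal H_r$.

**Example 3.3 (Larger classes).** Every countable union of VC classes is locally $\sigma$-VC. Closed convex cones in $\mathbb R^3$ are not. They cut out every subset of a sequence converging monotonically along a small circle of the Euclidean sphere. By Baire's theorem, the class of all subsets of an infinite sequence is not a countable union of VC classes.

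### 3.3 Two Structural Results

A *pattern function* of order $m$ is a universally measurable map $f:\mathbb S^m\to\{-1,1\}^m$. It *avoids* $h$ under a probability measure $\nu$ if $f(\mathbf w)\ne h(\mathbf w)$ for $\nu^{\otimes m}$-almost every $\mathbf w$. For $m=1$ this means that $-f=h$ almost everywhere.

Avoidance is a statement about null sets. If it holds under the law of $\theta(X)$, then it holds at every depth, including depths that the sample has not reached. The first proposition shows that finitely many unlabeled observations suffice to produce such a function, as one member of a countable list.

**Proposition 3.1 (Reduction to a countable list).** *Let Assumption 3.1 hold. Suppose that (a) $\mathcal V_\infty(\mathcal H)\le v<\infty$, or (b) $\mathcal H$ is locally $\sigma$-VC. There are pattern functions $f_l=f_l(W_1,\dots,W_l;\cdot)$, $l\ge1$, jointly universally measurable in all their arguments, with the following property. For every $h\in\mathcal H$ and every probability measure $\nu$ on $\mathbb S$, if the $W_i$ are i.i.d. with law $\nu$, then almost surely some $f_l$ avoids $h$ under $\nu$. In case (a), every $f_l$ has order $v+1$.*

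The second proposition is a converse. It produces unpredictable labels that are consistent with a single classifier. The angles converge, which makes the construction compatible with regular variation.

**Proposition 3.2 (Unpredictable labels at convergent angles).** *Let Assumption 3.1 hold. Suppose that (a) $\mathcal V_\infty(\mathcal H)\ge v$ for an integer $v\ge1$, or (b) $\mathcal H$ is not locally $\sigma$-VC and a nondecreasing sequence of positive integers $(m_s)$ is given. There is a random sequence $(\mathbf w_s,\boldsymbol\xi_s)_{s\ge1}$ such that:*

1. *The tuple of angles $\mathbf w_s$ is determined by $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{s-1}$. Given these, $\boldsymbol\xi_s$ consists of independent fair signs, one for each entry of $\mathbf w_s$.*
2. *For every outcome, some $h^*\in\mathcal H$ satisfies $h^*(\mathbf w_s)=\boldsymbol\xi_s$ for all $s$.*
3. *In case (a), $\mathbf w_s$ has length $v$ and converges in $\mathbb S^v$. In case (b), $\mathbf w_s$ has length at least $m_s$ and its empirical measure converges weakly.*

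The proofs are in Appendices A and B.

### 3.4 Statistical Guarantees and Lower Bounds

Our main result follows from these two propositions.

**Theorem 3.1 (Minimax excess risk at every depth).** *Let Assumptions 2.1 and 3.1 hold, and let $p_n\to0$. Put $v=\mathcal V_\infty(\mathcal H)$ and $k=\liminf np_n$, and let $\mathcal E=\mathcal E(\mathcal H,\mathbf p)$ be defined by (3.2).*

*(i) If $v=0$, then $\mathcal E=0$.*

*(ii) If $v\ge1$ and $k=0$, then $\mathcal E=1/2$.*

*(iii) If $1\le v\le\infty$ and $0<k<\infty$, then, for a universal constant $C$,*

$$
\frac1{32}\min\Big(1,\sqrt{v/k}\Big)\ \le\ \mathcal E\ \le\ C\min\Big(1,\sqrt{v/k}\Big).
$$

*(iv) If $\mathcal H$ is locally $\sigma$-VC and $k=\infty$, then $\mathcal E=0$.*

*(v) If $\mathcal H$ is not locally $\sigma$-VC, then $\mathcal E=1/2$.*

*The upper bounds hold over all laws satisfying (3.1), regularly varying or not. The lower bounds hold over regularly varying laws with a Pareto norm and a Bayes classifier in $\mathcal H$. In (ii) and (v) they hold with noiseless labels.*

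The upper bounds are proved in Appendix C and the lower bounds in Appendix D.

**Remark 3.1.** The rule behind (i) has an accuracy parameter $\varepsilon>0$. As the sample grows, it tests its current classifier at ever higher thresholds and replaces it only when a test fails. Almost surely the output eventually stops changing. The final classifier passes all later tests, and this is what controls its limit risk. No uniform bound on the bias over $\mathcal H$ is needed.

We now drop condition (3.1).

**Theorem 3.2 (Misspecified classes).** *Keep the assumptions and notation of Theorem 3.1.*

*(a) For every $\alpha>0$ there is a rule, depending on $\alpha$, such that for every law with $\inf_{h\in\mathcal H}R_\infty(h)<\alpha$,*

$$
\limsup_n\mathbb EL_{p_n}(\hat g_n)\le
\begin{cases}\alpha&\text{if }v=0,\\ \alpha+C\sqrt{v/k}&\text{if }1\le v<\infty\text{ and }0<k<\infty.\end{cases}
$$

*If $\mathcal H$ is locally $\sigma$-VC and $k=\infty$, a single rule achieves $\limsup_n\mathbb EL_{p_n}(\hat g_n)\le\inf_{h\in\mathcal H}R_\infty(h)$ for every law.*

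*(b) If $\mathcal H$ contains a constant and a nonconstant classifier, no rule satisfies $\limsup_n\mathbb ER_\infty(\hat g_n)\le\inf_{h\in\mathcal H}R_\infty(h)+1/5$ for all regularly varying laws.*

## 4 Linear Classifiers with a Known Angular Measure

By Example 3.2 and Theorem 3.1, linear classifiers cannot be extrapolated under regular variation alone. We now identify the angular measures that are responsible.

For a probability measure $\Phi$ on $\mathbb S$, define $\mathcal E_\Phi$ as in (3.2), with the supremum restricted to the laws in $\mathcal P(\mathcal H)$ that have angular measure $\Phi$. The rule may therefore depend on $\Phi$. For a subspace $E$, write $\Phi(E)=\Phi(E\cap\mathbb S)$.

**Theorem 4.1 (Exact cost of extrapolation).** *For every $\Phi$ and every $p_n\to0$ with $\liminf np_n=0$,*

$$
\mathcal E_\Phi(\mathcal H_{\rm lin},\mathbf p)=\frac12\sup\big\{\Phi(E):E\text{ is a linear subspace of codimension }2\big\}.
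$$

The proof is in Appendix E. A subspace of codimension two lies in a continuum of hyperplanes. Angles that approach it can keep testing finer and finer digits of the separating hyperplane, without leaving any trace in $\Phi$.

**Remark 4.1.** The cost vanishes when $\Phi$ has a density. It is positive as soon as, with positive limiting probability, two given coordinates are both negligible compared with the norm. If $\Phi$ is uniform on the $d$ coordinate directions, as under asymptotic independence with equal nonnegative margins, the cost is $1/2-1/d$. In the worst case, sparse angular measures thus make extrapolation harder.

## 5 Conclusion

For binary classification with a Borel-parametrized class that is well specified in the tail, the restrictions of the class to countable sets determine how far into the tail it can be learned. At the edge of the data, the familiar rate $\sqrt{\mathcal V/k}$ is optimal once $\mathcal V$ is replaced by $\mathcal V_\infty$. Beyond that edge, regular variation alone permits learning exactly when $\mathcal V_\infty=0$. For other classes, assumptions beyond regular variation are necessary. Theorem 4.1 says precisely what a known angular measure must satisfy in the linear case. Finding the corresponding formula for a general class remains open.

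## A Proof of Proposition 3.1

Put $m_j=v+1$ in case (a) and $m_j=j$ in case (b).

**Step 1: a game.** Consider the set of all sequences $(w_i,h(w_i))_{i\ge1}$ with $h\in\mathcal H$ and $w_i\in\mathbb S$. It is a Borel image of $\Xi\times\mathbb S^{\mathbb N}$. By (T2), it equals $\varphi(\mathcal N)$ for a continuous map $\varphi$.

In round $j$, Player I chooses a digit $a_j\in\mathbb N$, indices $\mathbf i_j\in\mathbb N^{m_j}$ and angles $\mathbf w_j\in\mathbb S^{m_j}$. Player II replies with labels $\mathbf y_j\in\{-1,1\}^{m_j}$. Player I wins if, for every $j$, the entries of $\varphi(a_1,a_2,\dots)$ at positions $\mathbf i_j$ have angles $\mathbf w_j$ and labels $\mathbf y_j$. Since $\varphi$ is continuous, the plays won by I form a closed set. Thus (T3) applies.

**Step 2: Player I has no winning strategy.** Suppose there is one. The set $D$ of all angles that it plays, against all possible replies, is countable. For each infinite sequence of replies $\mathbf y$, some $h_{\mathbf y}\in\mathcal H$ satisfies $h_{\mathbf y}(\mathbf w_j)=\mathbf y_j$ for all $j$.

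Take the decomposition $\mathcal H=\bigcup_r\mathcal H_r$ that Definition 3.1 associates with $D$. The space of reply sequences is compact. By Baire's theorem, some set $\{\mathbf y:h_{\mathbf y}\in\mathcal H_r\}$ is dense in a cylinder.

For $j$ larger than the length of this cylinder, fix replies $\mathbf y_1,\dots,\mathbf y_{j-1}$ compatible with it. They determine $\mathbf w_j$. By density, every value of $\mathbf y_j$ is realized on $\mathbf w_j$ by a member of $\mathcal H_r$. Hence $\mathcal H_r$ shatters $m_j$ points of $D$ for every large $j$, which is a contradiction in both cases.

Player II therefore has a universally measurable winning strategy $\sigma$.

**Step 3: a position at which $\sigma$ always contradicts $h$.** A *code* is a finite list

$$
c=(a_1,\mathbf i_1,\dots,a_{j-1},\mathbf i_{j-1},a_j).
$$

There are countably many codes. Given a sequence of angles $(W_i)$, let $\sigma_{c,\mathbf i}(\mathbf w)$ be the reply of $\sigma$ in round $j$ when I plays $(a_s,\mathbf i_s,W_{\mathbf i_s})$ in the rounds $s<j$ and then plays $(a_j,\mathbf i,\mathbf w)$. As a function of $\mathbf w$, it depends only on the finitely many $W_i$ whose indices occur in $c$.

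We claim that for every $h\in\mathcal H$ and every sequence $(W_i)$, some code $c$ satisfies

$$
\sigma_{c,\mathbf i}(W_{\mathbf i})\ne h(W_{\mathbf i})\qquad\text{for all }\mathbf i\in\mathbb N^{m_j}. \tag{A.1}
$$

Choose $a\in\mathcal N$ with $\varphi(a)=(W_i,h(W_i))_i$. Call a code *faithful* if its digits are the first $j$ digits of $a$ and $\sigma$ replies $h(W_{\mathbf i_s})$ in each round $s<j$. The code $(a_1)$ is faithful. If a faithful code $c$ violates (A.1) at $\mathbf i$, then $(c,\mathbf i,a_{j+1})$ is faithful. If every faithful code violated (A.1), we would obtain an infinite play that follows $\sigma$ and is won by I. This proves the claim.

**Step 4: removing the indices.** For each code $c$, fix tuples $\mathbf i^1,\mathbf i^2,\dots$ in $\mathbb N^{m_j}$ whose entries are all distinct and are not among the indices of $c$. Let $f_c(\mathbf w)$ be the lexicographically first pattern that occurs infinitely often in the sequence $(\sigma_{c,\mathbf i^s}(\mathbf w))_{s\ge1}$. This map is jointly universally measurable in $\mathbf w$ and the $W_i$ indexed in $c$.

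Now let the $W_i$ be i.i.d. with law $\nu$. Given the $W_i$ indexed in $c$, the events $\{\sigma_{c,\mathbf i^s}(W_{\mathbf i^s})=h(W_{\mathbf i^s})\}$, $s\ge1$, are independent, with probabilities

$$
e_{c,s}=\nu^{\otimes m_j}\{\mathbf w:\sigma_{c,\mathbf i^s}(\mathbf w)=h(\mathbf w)\}.
$$

By the second Borel–Cantelli lemma, almost surely every code satisfying (A.1) has $\sum_se_{c,s}<\infty$. For such a code, the first Borel–Cantelli lemma shows that, for almost every $\mathbf w$, the pattern $h(\mathbf w)$ occurs only finitely often in $(\sigma_{c,\mathbf i^s}(\mathbf w))_s$. Thus $f_c$ avoids $h$.

Finally, enumerate the $f_c$, inserting constant pattern functions where needed so that the $l$th one uses only $W_1,\dots,W_l$. ∎

## B Proof of Proposition 3.2

By hypothesis, there is a countable set $D$ on which $\mathcal H$ is not *small*. Here small means a countable union of classes of VC dimension less than $v$ in case (a), and of finite VC dimension in case (b). By (T2), the set of restrictions of $\mathcal H$ to $D$ equals $\psi(\mathcal N)$ for a continuous map $\psi:\mathcal N\to\{-1,1\}^D$.

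Remove from $\mathcal N$ all cylinders with small image. There are countably many, so the removed set has small image. The remainder $K$ is therefore closed and nonempty. Call a nonempty intersection of $K$ with a cylinder a *piece*. No piece has small image, since otherwise its cylinder would have been removed.

In case (a), let $\mathcal W_s=D^v$ and $\mathcal T=\mathbb S^v$, and let $\tau$ be the inclusion map. In case (b), let $\mathcal W_s=\bigcup_{m\ge m_s}D^m$, let $\mathcal T$ be the space of probability measures on $\mathbb S$ with the weak topology, and let $\tau(\mathbf w)$ be the empirical measure of $\mathbf w$. In both cases the sets $\mathcal W_s$ decrease and $\mathcal T$ is a compact metric space.

Call $C\subset\mathcal T$ *rich* for a piece $O$ if, for every piece $O'\subset O$ and every $s$, the class $\psi(O')$ shatters some $\mathbf w\in\mathcal W_s$ with $\tau(\mathbf w)\in C$. Then $\mathcal T$ is rich for $K$, and richness passes to smaller pieces.

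Suppose that $C=C^1\cup\dots\cup C^r$ is rich for $O$. Then some $C^i$ is rich for some piece inside $O$. Otherwise we could successively choose pieces $O\supset O^1\supset\dots\supset O^r$ and integers $s_i$ such that $\psi(O^i)$ shatters no $\mathbf w\in\mathcal W_{s_i}$ with $\tau(\mathbf w)\in C^i$. The piece $O^r$ and the integer $\max_is_i$ would contradict the richness of $C$.

Start from $O_0=K$ and $C_0=\mathcal T$. At step $s$, proceed as follows.

1. Split $C_{s-1}$ into finitely many sets of diameter at most $1/s$. Choose one of them, $C_s$, that is rich for a piece $O'\subset O_{s-1}$.
2. Choose $\mathbf w_s\in\mathcal W_s$ shattered by $\psi(O')$, with $\tau(\mathbf w_s)\in C_s$.
3. Draw the fair signs $\boldsymbol\xi_s$. By continuity of $\psi$, there is a piece $O_s\subset O'$, cut out by a cylinder of length at least $s$, on which $\psi$ assigns the labels $\boldsymbol\xi_s$ to $\mathbf w_s$.

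Each choice is a function of finitely many signs, so the construction is measurable and property 1 holds. The pieces $O_s$ are closed and nested, with diameters tending to zero, so they have a common point. Its image under $\psi$ gives property 2. The sets $C_s$ are nested with diameters tending to zero, so $\tau(\mathbf w_s)$ converges. This is property 3. ∎

## C Proof of the Upper Bounds

### C.1 Three lemmas

The first lemma is the classical transductive form of the VC argument. A *labeled angle* is an element of $\mathbb S\times\{-1,1\}$.

**Lemma C.1.** *Let $f$ be a pattern function of order $m$, and let $q\ge1$. There are an algorithm $A_{f,q}$, turning $2q$ labeled angles into an angular classifier, and a $[0,1]$-valued function $\phi_{f,q}$ of $2q$ labeled angles, with the following properties. For every law $Q$ of a labeled angle $(W,Y)$, the expected $Q$-risk of $A_{f,q}$ trained on a sample from $Q$ equals $\int\phi_{f,q}\,dQ^{\otimes2q}$. If $f$ avoids $h$ under the law of $W$, this quantity is at most*

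$$
Q\{h(W)\ne Y\}+C_0\sqrt{(m-1)/q},
$$

*where $C_0$ is a universal constant.*

*Proof.* Given angles $W_1,\dots,W_{2q}$, let $\Pi$ be the set of $y\in\{-1,1\}^{2q}$ such that $y_{\mathbf i}\ne f(W_{\mathbf i})$ for every $m$-tuple $\mathbf i$ of distinct indices. This set has VC dimension at most $m-1$. Permuting the angles permutes its coordinates in the same way.

Let $\hat y$ be the lexicographically first element of $\Pi$ that makes the fewest errors on $Y_1,\dots,Y_q$. If $\Pi$ is empty, take $\hat y=(1,\dots,1)$. Let $\phi_{f,q}$ be the error rate of $\hat y$ on $Y_{q+1},\dots,Y_{2q}$.

To predict at $w$, replace $W_{q+r}$ by $w$, compute $\hat y_{q+r}$, and average over $r=1,\dots,q$. Since $\hat y$ does not use the last $q$ labels, the expected risk of this classifier is $\mathbb E\phi_{f,q}$.

If $f$ avoids $h$, then almost surely $(h(W_i))_i\in\Pi$. The expected error rate of $\hat y$ on the first half is therefore at most $Q\{h(W)\neq Y\}$. The expected difference between its error rates on the two halves is at most

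$$
\mathbb E\max_{y\in\Pi}\frac1q\sum_{i\le q}\big(\mathbf 1\{y_{q+i}\ne Y_{q+i}\}-\mathbf 1\{y_i\ne Y_i\}\big).
$$

Swapping observations $i$ and $q+i$ at random preserves their joint law and inserts independent fair signs into this sum. The result is at most a sum of two Rademacher averages, to each of which (T1) applies. ∎

**Lemma C.2.** *Let $\phi_1,\phi_2,\dots$ be $[0,1]$-valued functions of $r$ labeled angles, and put $\rho_l(p)=\int\phi_l\,dP_p^{\otimes r}$. Cut the top $rb_n$ of $n$ observations into $b_n=\lfloor\sqrt n/r\rfloor$ blocks of size $r$. Let $\hat\rho_{n,l}$ be the average of $\phi_l$ over the blocks. Then, almost surely,*

$$
\max_{l\le n}\big|\hat\rho_{n,l}-\rho_l(n^{-1/2})\big|\to0.
$$

*Proof.* Let $\hat p$ be the random depth of these observations. Hoeffding's inequality gives

$$
\mathbb P\big\{\max_{l\le n}|\hat\rho_{n,l}-\rho_l(\hat p)|>\varepsilon\big\}\le2ne^{-2b_n\varepsilon^2},
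$$

which is summable in $n$. Chernoff's bound for the binomial law and the Borel–Cantelli lemma give $\sqrt n\,\hat p\to1$ almost surely. It remains to use the following consequence of (2.1):

$$
|\rho_l(p)-\rho_l(p')|\le r(1-p'/p),\qquad p'\le p. \tag{C.1}
$$

∎

Consecutive terms of $n^{-1/2}$ have ratio tending to one. By (2.1) and (C.1), a limit superior of these risks, or of their differences, along $p=n^{-1/2}$ equals the limit superior as $p\to0$. We use this without further comment.

**Lemma C.3.** *Suppose that at each time $n$, each index $l\le n$ passes or fails a test. One can select $\hat l_n\le n$ from the results up to time $n$ so that the following holds. If some index passes at all large times, then $\hat l_n$ is eventually constant, and its final value passes at all large times.*

*Proof.* Move a pointer along the list $1,1,2,1,2,3,\dots$, advancing it by one place whenever the current index fails. If the pointer advanced infinitely often, it would reach the good index after the last failure of that index and stay there. This is a contradiction, so the pointer stops. ∎

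At the finitely many times when the estimates of Lemma C.2 are not defined, all tests below are declared passed.

### C.2 Selecting a pattern function

Split the data into three independent streams according to the index modulo 3, and use $n'=\lfloor n/3\rfloor$ observations from each. Apply Proposition 3.1 to the angles of the first stream, and condition on that stream.

Let $h$ satisfy (3.1). Almost surely some $f_{l^*}$ avoids $h$ under the law of $\theta(X)$. By absolute continuity, it also avoids $h$ under the angular law of every $P_p$.

Suppose $v<\infty$. We define functions $\phi_l$ and a number $\delta$ as follows.

- If $v=0$, let $\phi_l$ be the loss of the classifier $-f_l$, and put $\delta=0$.
- If $v\ge1$ and $8\le k<\infty$, put $q=\lfloor k/8\rfloor$, $\phi_l=\phi_{f_l,q}$ and $\delta=C_0\sqrt{v/q}$.

In both cases, for all $p>0$ and all $l$,

$$
\rho_l(p)\ge L_p(g^*),\qquad \rho_{l^*}(p)\le L_p(h)+\delta. \tag{C.2}
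$$

Fix $\varepsilon>\delta$. Using the first $n$ observations of the second stream, let $l$ pass at time $n$ if

$$
\hat\rho_{n,l}\le\min_{l'\le n}\hat\rho_{n,l'}+\varepsilon .
$$

By (3.1), (C.2) and Lemma C.2, the index $l^*$ passes at all large times. By Lemma C.3, the selected index almost surely settles at some $\hat l$ that passes at all large times. Comparing $\hat l$ with $l^*$ gives

$$
\limsup_{p\to0}\{\rho_{\hat l}(p)-L_p(g^*)\}\le\delta+\varepsilon. \tag{C.3}
$$

### C.3 Proof of the upper bounds in Theorem 3.1

The upper bounds in (ii) and (v) are the trivial bound $\mathcal E\le1/2$.

**Part (i).** Output $-f_l$ for the currently selected index $l$. Almost surely this classifier is eventually a fixed $g$. By (C.3), $\limsup_{p\to0}\{L_p(g)-L_p(g^*)\}\le\varepsilon$, which also implies $L_0(g)-L_0(g^*)\le\varepsilon$. The reverse Fatou lemma bounds the limit superior in (3.2) by $\varepsilon$, and $\varepsilon>0$ is arbitrary.

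**Part (iii).** If $k<8$ or $v=\infty$, the bound $1/2$ suffices. Otherwise take $\varepsilon=2\delta$ and $\kappa_n=\lfloor n'p_n\rfloor$. Since $\liminf n'p_n=k/3>2q$, we have $\kappa_n\ge2q$ for large $n$.

Apply $A_{f_l,q}$, with the currently selected index $l$, to the first $2q$ of the top $\kappa_n$ observations of the third stream. Their random depth $\hat p_n$ tends to zero in probability. By Lemma C.1 and (2.2),

$$
\mathbb EL_{p_n}(\hat g_n)-L_{p_n}(g^*)\le\mathbb E\big\{\rho_{\hat l_{n'}}(\hat p_n)-L_{\hat p_n}(g^*)\big\}+\frac6{\sqrt{2q}}.
$$

By (C.3) and boundedness, the limit superior is at most $3\delta+6/\sqrt{2q}\le C\sqrt{v/k}$.

**Part (iv).** Now $\kappa_n=\lfloor n'p_n\rfloor\to\infty$. Put $q=\lfloor\kappa_n/3\rfloor$ and take the top $\kappa_n$ observations of the third stream. Train $A_{f_l,q}$ on the first $2q$ of them, for each $l\le q$. Output the classifier with the least empirical risk on the next $q$.

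Let $h\in\mathcal H$ be arbitrary, and let $f_{l^*}$, of order $m$, avoid it. Once $q\ge l^*$, Lemma C.1, Hoeffding's maximal inequality and (2.2) bound the expected risk, given the first stream, by

$$
L_{p_n}(h)+C_0\sqrt{m/q}+\sqrt{2\log(2q)/q}+6/\sqrt{\kappa_n}.
$$

The reverse Fatou lemma yields, for every law and every $h\in\mathcal H$,

$$
\limsup_n\{\mathbb EL_{p_n}(\hat g_n)-L_{p_n}(h)\}\le0. \tag{C.4}
$$

Together with (3.1), this proves (iv). Regular variation has not been used. ∎

### C.4 Proof of Theorem 3.2(a)

The statement for $k=\infty$ follows from (C.4). The statement for $v\ge1$ and $k<8$ is trivial when $C\ge\sqrt8$.

In the remaining cases, choose $h$ with $R_\infty(h)<\alpha$, and replace the test of Section C.2 by $\hat\rho_{n,l}\le\alpha+\delta$. The index $l^*$ again passes at all large times. The final index therefore satisfies $\limsup_{p\to0}\rho_{\hat l}(p)\le\alpha+\delta$. The arguments for (i) and (iii) apply with this inequality in place of (C.3). ∎

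## D Proof of the Lower Bounds

### D.1 Laws built from shells

Let $1\ge u_1>u_2>\cdots>0$ with $u_{j+1}/u_j\to0$, and let $Q_j$ be laws of labeled angles. Draw $U$ uniformly. On *shell $j$*, the event $\{u_{j+1}<U\le u_j\}$, draw $(\Theta,Y)$ from $Q_j$. Use $Q_1$ when $U>u_1$. Put $X=\Theta/U$.

The norm is unit Pareto. If $Q_j$ converges weakly, the law is regularly varying. Indeed, given $U<1/t$, the variable $tU$ is uniform, and only shells whose index tends to infinity with $t$ contribute.

Write $\Delta_j(g)$ for the excess risk of $g$ over $g^*$, conditional on shell $j$. The excess risk is nonnegative on every shell, so

$$
L_{u_j}(g)-L_{u_j}(g^*)\ge(1-u_{j+1}/u_j)\,\Delta_j(g). \tag{D.1}
$$

If $p_n=0$ infinitely often, take $u_j=1/j!$. Otherwise choose an increasing sequence $n_j$, sparse enough that $u_j=p_{n_j}$ is positive and decreasing and satisfies

$$
n_ju_j\to k,\qquad u_{j+1}/u_j\to0,\qquad n_ju_{j+1}\to0.
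$$

In this second case, let $G_j$ be the event that none of the first $n_j$ observations has $U\le u_{j+1}$. Then $\mathbb P(G_j)\to1$.

The laws $Q_j$ will depend on the signs of Proposition 3.2. The sample is generated from these signs and from auxiliary variables independent of them, including the $U_i$. Below, expectations also average over the signs.

It suffices to bound from below the limit superior of this averaged excess risk. By the reverse Fatou lemma, the same bound then holds for the limit superior under a fixed law, for a set of signs of positive probability. In each construction the law belongs to $\mathcal P(\mathcal H)$ almost surely.

### D.2 Proof of Theorem 3.1(ii)

Apply Proposition 3.2(a) with tuples of length one. Group the rounds into consecutive blocks $B_j$ of size $j$, and let $Q_j$ be uniform on the pairs $(w_s,\xi_s)$, $s\in B_j$. Then $Y=h^*(\Theta)$.

The angles $w_s$ converge. The mean of the signs over $B_j$ tends to zero almost surely, by Hoeffding's inequality and the Borel–Cantelli lemma. Hence $Q_j$ converges weakly to the law of a fixed angle with a fair label.

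For $j\ge2$, consider the event that none of $n$ observations has $U\le u_j$. It has probability at least $1-nu_j$ and is independent of the signs. On this event, the sample uses only signs from earlier blocks. For $s\in B_j$, the sign $\xi_s$ is then fair given the sample and $w_s$. Therefore

$$
\mathbb E\Delta_j(\hat g_n)\ge\tfrac12(1-nu_j). \tag{D.2}
$$

If $p_n>0$ for all large $n$, take $n=n_j$ and use (D.1) with $n_ju_j\to0$. If $p_n=0$ infinitely often, fix such an $n$ and let $j\to\infty$. The reverse Fatou lemma gives $\mathbb EL_0(\hat g_n)\ge1/2$, while $L_0(g^*)=0$. ∎

### D.3 Proof of Theorem 3.1(iii)

If $\mathcal V_\infty=\infty$, let $v$ denote any integer at least $k$. Apply Proposition 3.2(a) with tuples of length $v$, and put $\gamma=\frac14\min(1,\sqrt{v/k})$.

We use an Assouad-type perturbation. Since the tail laws must converge, each perturbation is offset at nearby angles.

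Allocate to shell $j$ a block $B_j$ of $j$ consecutive rounds, followed by one further round $s_j$. Write $\eta_i=\xi_{s_j,i}$. To sample from $Q_j$, choose $i$ uniformly in $\{1,\dots,v\}$, and then do one of the following, each with probability $1/2$:

- Set $\Theta=w_{s_j,i}$ and draw $Y$ with mean $\gamma\eta_i$.
- Choose $s$ uniformly in $B_j$, set $\Theta=w_{s,i}$, and draw $Y$ with mean $\gamma(\xi_{s,i}-\eta_i)$.

Each of these means is zero or has the sign of $h^*(\Theta)$. Thus $h^*$ is a Bayes classifier.

Given $i$, the angles used in shell $j$ all approach the same limit as $j\to\infty$. The mean of $Y$ given $i$ is $\frac{\gamma}{2j}\sum_{s\in B_j}\xi_{s,i}$, which tends to zero almost surely. Hence $Q_j$ converges weakly.

Let $T_i\in[-1,1]$ be the average of $\hat g_{n_j}(w_{s_j,i}/u)$ over $u\in(u_{j+1},u_j]$. Keeping only the first type of angle gives

$$
\Delta_j(\hat g_{n_j})\ge\frac\gamma{4v}\sum_{i=1}^v(1-\eta_iT_i). \tag{D.3}
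$$

Condition on $G_j$, on all rounds before $s_j$, and on the $\eta_{i'}$ with $i'\ne i$. The observations are then i.i.d. given $\eta_i$. Changing $\eta_i$ affects an observation only if it lies in shell $j$ and has index $i$, which has probability at most $u_j/v$.

In that case the mean of the label moves by $2\gamma$ within $[-1/2,1/2]$. The Kullback–Leibler divergence between two signs with means $\mu,\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$, here at most $16\gamma^2/3$. By Pinsker's inequality, the squared total variation distance between the two laws of the sample is at most

$$
\frac{8\,n_ju_j\gamma^2}{3v}\le\frac16+o(1).
$$

For large $j$, the conditional expectation of $\eta_iT_i$ is therefore at most $1/2$. By (D.3), $\mathbb E\Delta_j(\hat g_{n_j})\ge\mathbb P(G_j)\,\gamma/8$. Inequality (D.1) completes the proof. ∎

### D.4 Proof of Theorem 3.1(v)

If $k=0$, apply (ii). Otherwise apply Proposition 3.2(b) with $m_j=jn_j$. Let $Q_j$ be uniform on the pairs $(w_{j,i},\xi_{j,i})$ of round $j$, so that $Y=h^*(\Theta)$.

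The angular marginals of $Q_j$ converge. For each $\chi$ in a countable dense subset of $C(\mathbb S)$, Hoeffding's inequality, applied conditionally on the earlier rounds, and the Borel–Cantelli lemma give $\int y\chi(w)\,dQ_j\to0$ almost surely. Hence $Q_j$ converges weakly.

On $G_j$, the sample uses no round after $j$ and at most $n_j$ signs of round $j$. The other signs of that round remain fair given the sample and $\mathbf w_j$. Therefore

$$
\mathbb E\Delta_j(\hat g_{n_j})\ge\tfrac12\,\mathbb P(G_j)\,(1-1/j)\to\tfrac12,
$$

and (D.1) completes the proof. ∎

### D.5 Proof of Theorem 3.2(b)

Let $h\in\mathcal H$ be nonconstant. Since $\mathbb S$ is connected, there are sequences $w_j^+$ and $w_j^-$ with a common limit and $h(w_j^\pm)=\pm1$. Take $u_j=1/j!$, and let $Q_j$ be uniform on $(w_j^+,1)$ and $(w_j^-,-1)$.

For $J\subset\{2,3,\dots\}$, let $P^J$ be the law obtained by reversing the labels on the shells in $J$, and let $R^J_\infty$ be its limit risk. Every $P^J$ is regularly varying, and constant classifiers have limit risk $1/2$. If $J$ is finite, then $R_\infty^J=R_\infty^\emptyset$ and $R^J_\infty(h)=0$. If $J$ is infinite, evaluating the risk at the depths $u_j$, $j\in J$, shows that $R_\infty^J(g)\ge1-R_\infty^\emptyset(g)$ for every $g$.

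Suppose that a rule has the stated guarantee. Start from $J_1=\emptyset$ and $n_0=0$. Given the finite set $J_r$, choose $n_r>n_{r-1}$ such that

$$
\mathbb E_{P^{J_r}}R_\infty^\emptyset(\hat g_{n_r})\le1/5+1/r .
$$

Form $J_{r+1}$ by adding an index $j\ge2$, larger than all previous ones, with $n_ru_j\le1/r$.

Let $J=\bigcup_rJ_r$. Samples of size $n_r$ from $P^J$ and from $P^{J_r}$ can be coupled to agree with probability at least $1-1/r$. Hence

$$
\mathbb E_{P^J}R_\infty^J(\hat g_{n_r})\ge4/5-2/r .
$$

This contradicts the guaranteed limiting bound $1/2+1/5$. ∎

## E Proof of Theorem 4.1

Let $\pi$ denote the supremum in the statement.

**Upper bound.** Only countably many hyperplanes have mass greater than $\pi$. Otherwise, for some $\delta>0$, uncountably many would have mass greater than $\pi+\delta$. Since $L^1(\Phi)$ is separable, two distinct ones would satisfy $\Phi(H\triangle H')<\delta$. Their intersection would have codimension two and mass greater than $\pi$, which is impossible.

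Form a list $g_1,g_2,\dots$ consisting of the classifiers $h_\beta$ with $\Phi(\beta^\perp)>\pi$ and of the classifiers

$$
c_b(w)=\max\{-1,\min(1,\langle b,w\rangle)\},\qquad b\in\mathbb Q^d.
$$

Fix $\varepsilon>0$, and let $h_\beta$ satisfy (3.1). We claim that some member of the list satisfies

$$
\limsup_{p\to0}\{L_p(g_l)-L_p(h_\beta)\}<\pi/2+\varep" \tag{E.1}
$$

with $\varepsilon$ as fixed above; that is, the left side of (E.1) is strictly less than $\pi/2+\varepsilon$.

This is immediate if $h_\beta$ is listed. Otherwise $\Phi(\beta^\perp)\le\pi$. For $M>0$, the classifier $c_{M\beta}$ equals $h_\beta$ outside the closed slab $S_M=\{w:|\langle\beta,w\rangle|\le1/M\}$, and differs from it by at most $1$ inside. By the portmanteau theorem,

$$
\limsup_{p\to0}\{L_p(c_{M\beta})-L_p(h_\beta)\}\le\Phi(S_M)/2 .
$$

The right side tends to $\Phi(\beta^\perp)/2$ as $M\to\infty$. Replacing $M\beta$ by a nearby rational vector changes the classifier by a uniformly small amount. This proves the claim.

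Let $\hat L_n$ be the empirical risk on the top $\lfloor\sqrt n\rfloor$ observations. Let $l$ pass at time $n$ if

$$
\hat L_n(g_l)\le\min_{h\in\mathcal H_{\rm lin}}\hat L_n(h)+\pi/2+\varepsilon .
$$

The proof of Lemma C.2, with the VC inequality in place of the union bound, gives $\sup_{h\in\mathcal H_{\rm lin}}|\hat L_n(h)-L_{n^{-1/2}}(h)|\to0$ almost surely. By (3.1), the minimum in the test is therefore $L_{n^{-1/2}}(g^*)+o(1)$.

By the claim and Lemmas C.2 and C.3, the selected classifier almost surely settles at some $g$ with

$$
\limsup_{p\to0}\{L_p(g)-L_p(g^*)\}\le\pi/2+\varepsilon .
$$

As in the proof of Theorem 3.1(i), this gives $\mathcal E_\Phi\le\pi/2$.

**Lower bound.** Let $E$ have codimension two and mass $c=\Phi(E)>0$. By Example 3.2, the linear classifiers of the plane $E^\perp$ have $\mathcal V_\infty=1$. Apply the construction of Section D.2 in this plane. It produces a depth $U$, an angle $W\in\mathbb S\cap E^\perp$ and a label $Y=\operatorname{sign}\langle\beta^*,W\rangle$, for some $\beta^*\in E^\perp$.

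Draw $\Theta_0\sim\Phi$ and a fair sign $\zeta$, independently of each other and of everything else. Set

$$
(\Theta',Y')=\begin{cases}\big(\theta(\Theta_0+UW),\,Y\big)&\text{if }\Theta_0\in E,\\ (\Theta_0,\,\zeta)&\text{otherwise,}\end{cases}
\qquad X'=\Theta'/U .
$$

As $U\to0$, the difference $\Theta'-\Theta_0$ tends to zero uniformly. The label $Y$ is independent of $\Theta_0$ and asymptotically fair. Hence, for almost every outcome of the signs, $(X',Y')$ is regularly varying with angular measure $\Phi$.

When $\Theta_0\in E$, we have $h_{\beta^*}(\Theta')=Y'$. Otherwise the label is pure noise. Thus $h_{\beta^*}$ is a Bayes classifier, with risk $(1-c)/2$ at every depth.

On the event that no observation has $U\le u_j$, the sample again uses only signs from earlier blocks. Conditionally on this event, any rule has average risk $1/2$ on shell $j$, by the argument leading to (D.2). Therefore

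$$
\mathbb E\Delta_j(\hat g_n)\ge\frac c2\,(1-nu_j).
$$

The conclusion of Section D.2 now gives $\mathcal E_\Phi\ge c/2$. Taking the supremum over $E$ completes the proof. ∎
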